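# Delay Optimality of Maximum Weighted Matching up to a Polylogarithmic Term in Symmetric Parallel Queues with Arbitrary Batch Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ statistically identical queues that share $K$ servers over randomly varying links, with one matching chosen per time slot. Maximum Weighted Matching (MWM) is known to be delay optimal when arrivals and links are i.i.d. Bernoulli. We remove the restriction on the arrival distribution. Exact optimality then fails, even for the expected total occupancy. We prove, however, that at any time $t$ MWM is within $O(\log^6(2Nt))$ packets per queue of every causal policy, simultaneously for all symmetric, convex, nondecreasing, Lipschitz costs. The implied constant is absolute. The result also covers a server bank with Markov ON/OFF channels. In steady state, $t$ is replaced by a polynomial in $N$, the third moment of the batches and the inverse distance to capacity.

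## I. Introduction

Parallel queues with randomly connected servers are a standard model of channel allocation in wireless access networks. Stability of such systems is well understood under general traffic. Delay optimality is mostly known for special arrival laws, since the usual coupling proofs break down when a single batch can reverse the order of two queues. This paper asks how much of the optimality of MWM survives for arbitrary symmetric batches.

In [3], Tassiulas and Ephremides showed that serving the longest connected queue is delay optimal in a symmetric Bernoulli system with one server. In [4], this was extended to a bank of servers, and [5] treats queues that may use several servers at once. Our starting point is the theorem of Halabian, Lambadaris and Lung [1]: with i.i.d. Bernoulli arrivals and links, MWM stochastically minimizes every cost that is monotone under weak majorization. In [2], that theorem was extended to service failures and to certain conditionally permutation invariant processes.

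A second approach uses dynamic programming. In [6], Kittipiyakul and Javidi proved that a load balancing policy is optimal for two queues. Fluid models, in which service is divisible, are treated in [4], [6]. There, convexity and symmetry of the value function make balancing optimal. With indivisible packets, convexity is lost.

Approximate guarantees are also available. In [7], MaxWeight was proved asymptotically optimal in heavy traffic. In [8], it was shown to be within $O(\log(1/\epsilon))$ of the optimum at distance $\epsilon<\epsilon_0$ from capacity. That result assumes bounded arrivals, and both $\epsilon_0$ and the implied constant depend on the system. In [9], order optimal delay was established for a single server with ON/OFF channels.

Our main result, Theorem 1, states that in every symmetric system
$$E f(X^{\rm MWM}(t))\le E f(X^{\pi}(t))+c\log^6(2Nt)$$
for every policy $\pi$. The cost $f$ may be, for example, the mean or the maximum queue length. The constant $c$ does not depend on the number of servers, the link statistics, the batch distribution, the load or the initial state. Theorem 2 is the steady state version. Proposition 1 shows that the error term of Theorem 1 cannot be dropped.

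One might try to prove such a bound by tracking the fluid system along each sample path. Deterministic online rounding, however, can incur an error of order $N$ in a coordinate [10]. Much smaller errors are known for randomized rounding of linear averaging [11], but our dynamics are nonlinear. We instead bound the MWM step from above by a convex map. We then show that this map performs almost as well as any assignment made without seeing a small random perturbation of the queues. We borrow minimum norm bases from [12], Laplace perturbations from [13] and a sequential sampling argument from [14].

Section II gives the model, and Section III collects background on matchings and majorization. Section IV contains the results and their proofs. Section V concludes.

## II. Model Description

There are $N$ queues with infinite buffers and $K$ servers. In slot $t$, the variable $C_{n,k}(t)\in\{0,1\}$ indicates whether queue $n$ is connected to server $k$. The scheduler selects a matching of connected pairs. If $S(t)$ is the set of matched queues, then
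$$X(t)=\big(X(t-1)-\mathbf 1_{S(t)}\big)^++A(t).$$
The initial state $X(0)\in\mathbb Z_+^N$ is fixed. The arrival vector $A(t)\in\mathbb Z_+^N$ has finite mean. Arrivals and connectivities do not depend on the scheduler's actions.

Write $\mathcal H_t=(C(1),A(1),\dots,A(t-1),C(t))$. A *policy* chooses the matching of slot $t$ as a function of $X(0)$, $\mathcal H_t$ and an independent random seed. Let $Q(t)$ be the set of queues with at least one connection in slot $t$.

**Definition 1.** The system is *symmetric* if, for every $t$, the conditional law of $(A(t),C(t+1),A(t+1),\dots)$ given $\mathcal H_t$ is invariant under permuting the queues of $Q(t)$ among themselves.

The main examples are the following.

* **(E1)** $C(1),A(1),C(2),\dots$ are independent, and the law of each is invariant under permutations of the queues. This includes the model of [1] with any i.i.d. batch sizes, as well as batches and links that are correlated across queues.
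* **(E2)** The arrivals are as in (E1), and $C_{n,k}(t)=C_n(t)$ for all $k$. Here $C_1,\dots,C_N$ are ON/OFF Markov chains with a common transition matrix, independent of each other and of the arrivals. Definition 1 holds because all chains in $Q(t)$ are in the same state.

We write $x(S)=\sum_{l\in S}x_l$, and $e_l$ denotes a unit vector. Logarithms are natural.

## III. Background

### A. Maximum Weighted Matching

An MWM policy maximizes $\sum_{n\in S(t)}X_n(t-1)$ in each slot, with any tie-breaking rule. The sets of queues that can be matched in slot $t$ are the independent sets of a matroid on $Q(t)$ [15]. The set chosen by MWM extends to a basis by adding only empty queues. We may therefore assume that MWM chooses a basis of maximum weight.

Consider a matroid on a set $E$ with rank function $r$ and closure operator $\operatorname{cl}$. Let $P$ be the convex hull of the indicator vectors of its bases. We use two standard facts [15].

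* **(M1)** A basis $B$ maximizes $x(B)$ if and only if $|B\cap S|=r(S)$ for every upper level set $S$ of $x$. For any chain of sets, some basis satisfies this equality on the whole chain. Hence $\max_{s\in P}w\cdot s=\int_0^1r(\{w>\sigma\})\,d\sigma$ for $w\in[0,1]^E$.
* **(M2)** The complements of the bases form the dual matroid, with rank $r^*(S)=|S|+r(E\setminus S)-r(E)$. For $l\notin S$, we have $l\notin\operatorname{cl}^*(S)$ if and only if $l\in\operatorname{cl}((E\setminus S)\setminus l)$.

Given a basis $B$, a pair $(i,j)$ with $i\in B$ and $j\notin B$ is an *exchange* if $B-i+j$ is a basis. Equivalently, $j\notin\operatorname{cl}(B\setminus i)$.

### B. Majorization and Convex Costs

Let $x_{(1)}\ge x_{(2)}\ge\cdots$ be the sorted coordinates of $x$, and put
$$F_k(x)=\sum_{l\le k}x_{(l)},\qquad G_h(x)=\sum_l(x_l-h)^+.$$
Then
$$F_k(x)=\min_{h\in\mathbb R}\,[G_h(x)+kh].\tag{1}$$
The minimum is attained whenever $x_{(k+1)}\le h\le x_{(k)}$, with no lower restriction for the last index $k$. We write $x\prec_w y$ if $F_k(x)\le F_k(y)$ for all $k$. Every symmetric, convex, nondecreasing function is monotone with respect to $\prec_w$ [16, Ch. 3].

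**Definition 2.** $\mathcal G$ is the class of symmetric, convex, nondecreasing functions of a real vector that satisfy $|f(x)-f(y)|\le\|x-y\|_\infty$.

Examples are the mean queue length, the maximum queue length, $F_k/k$ and $G_h/N$.

## IV. Near-Optimality of MWM

We first show that the theorem of [1] does not extend to all symmetric arrivals without an error term.

**Proposition 1.** There is a fully connected system of type (E1), with $N=4$ and $K=3$, in which no MWM policy minimizes the expected total occupancy at a given time.

*Proof.* Let $X(0)=(23,23,23,22)$. Let $A(1)$, $A(2)$ and $A(23)$ be uniformly random permutations of $(0,0,100,110)$, $(0,0,1000,1000)$ and $(0,0,10^4,10^4)$, respectively. There are no other arrivals. Policy $\pi$ serves queues 2, 3 and 4 in slot 1 and then follows MWM. We compare the occupancies at time $23+1116$.

No server idles during the first 23 slots. Afterwards, two servers work on the queues that received $10^4$ packets, and the third drains the other two. Let $x$ be the state just before $A(23)$. The expected occupancy is a constant plus $\frac16E\,\chi(x)$, where
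$$\chi(x)=\sum_{i<j}(1116-x_i-x_j)^+.$$

For $u\le23$, subtract $23-u$ from every queue length at time $u$. In these coordinates, service adds one to the unserved queue. Service in slot 1 gives $(0,0,0,0)$ under MWM and $(1,0,0,-1)$ under $\pi$.

Call the two queues that receive nothing from $A(1)$ *low*, and list them in random order. After service in slot 2, the state is $(\zeta_1,\zeta_2,100+\eta_1,110+\eta_2)$, with $\zeta_i\in\{0,1\}$ and $|\eta_i|\le1$. Under both policies, $E\zeta_i=1/2$ and $E\eta_i=0$. There are three cases for $A(2)$.

1. *It reaches neither low queue.* The low queues end in $[10,12]$, with sum $21+\zeta_1+\zeta_2$. The others end at $1100+\eta_1$ and $1110+\eta_2$.
2. *It reaches one low queue.* The other low queue takes all 21 remaining increments.
3. *It reaches both low queues.* Up to order, MWM gives $x=(1001,1000,116,115)$, so $\chi=886$. Policy $\pi$ gives this state, $(1001,1001,115,115)$ or $(1000,1000,116,116)$, each with probability $1/3$. The values of $\chi$ are $886$, $886$ and $884$.

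In cases 1 and 2, each pair sum stays on a fixed side of 1116. Thus $\chi$ is affine in $(\zeta,\eta)$, and the policies have equal expected cost. Case 3 has probability $1/6$, so $\pi$ gains $\frac16\cdot\frac16\cdot\frac23=\frac1{54}$. ∎

### A. A Convex Upper Bound for One Slot

Fix a matroid on a set $E$ with $1\le|E|\le N$. For $w\in[0,1]^E$, write $H=\{w=1\}$ and $T=\{0<w<1\}$.

**Definition 3.** The vector $w$ is *admissible* if some maximizer $s$ of $w\cdot s$ over $P$ satisfies $s_l=1-w_l$ for all $l\in T$.

Every 0/1 vector is admissible. In general, $s$ is a mixture of $w$-maximal bases, so $s(S)=r(S)$ for every upper level set $S$ of $w$. Each $l\in T$ belongs to some but not all of these bases. By (M1),
$$l\notin\operatorname{cl}(\{w>w_l\}),\qquad l\in\operatorname{cl}(\{w\ge w_l\}\setminus l)\qquad(l\in T).\tag{2}$$
Since $s$ sums to an integer over $\{w=w_l\}$,
$$\min\{w_l,1-w_l\}\ge1/|T|\qquad(l\in T),\tag{3}$$
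and there are only finitely many admissible vectors. Evaluating $w\cdot s$ gives
$$\int_0^1r(\{w>\sigma\})\,d\sigma=r(H)+\beta,\qquad\beta:=\sum_lw_l(1-w_l).\tag{4}$$

For $x\in\mathbb R^E$ and $0\le k\le|E|$, define
$$\hat G_h(x)=\max_{w\text{ admissible}}\,[w\cdot(x-h\mathbf 1)-r(H)],\qquad\varphi_k(x)=\inf_h\,[\hat G_h(x)+kh].$$
Let $\Gamma(x)$ be the vector with coordinates $\varphi_k(x)-\varphi_{k-1}(x)$, $k=1,\dots,|E|$.

**Lemma 1.**

(a) $\Gamma(x)$ is sorted in nonincreasing order, and $F_k(\Gamma(x))=\varphi_k(x)$ is convex and nondecreasing in $x$. Moreover, $\Gamma(x+z\mathbf 1)=\Gamma(x)+z\mathbf 1$ for real $z$, and $\Gamma(x)\prec_wx$.

(b) If $x\in\mathbb Z^E$ and $B$ is a basis of maximum $x$-weight, then $x-\mathbf 1_B\prec_w\Gamma(x)$.

*Proof.* (a) Taking $w$ to be the indicator of a $k$-set shows that $\varphi_k$ is finite. Also $\varphi_0=0$. As an infimum of affine functions of $k$, $\varphi_k$ is concave in $k$, so $\Gamma(x)$ is sorted. The function $\hat G_h(x)$ is jointly convex in $(x,h)$, is nondecreasing in $x$, depends only on $x-h\mathbf 1$, and is at most $G_h(x)$. The remaining claims follow.

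(b) By (1), it suffices to prove $G_h(x-\mathbf 1_B)\le\hat G_h(x)$ for every real $h$. Put $z=\lfloor h\rfloor+1$, $H_0=\{x>z\}$ and $T_0=\{x=z\}$. Let $P_x$ be the face of $P$ that maximizes $x\cdot s$. By (M1), $s(H_0)=r(H_0)$ and $s(T_0)=|B\cap T_0|$ for all $s\in P_x$. Hence, for any such $s$,
$$G_h(x-\mathbf 1_B)=\sum_{l\in H_0}(x_l-h)-r(H_0)+(z-h)\sum_{l\in T_0}(1-s_l).\tag{5}$$

Choose $s\in P_x$ to minimize $\sum_{l\in T_0}s_l^2$. Let $w$ equal $1$ on $H_0$, $1-s$ on $T_0$, and $0$ elsewhere. First order optimality shows that $s$ maximizes $w\cdot s'$ over $s'\in P_x$.

The upper level sets of $w$ and $x$ together form a chain, so some basis is maximal for both vectors. Thus $s$ maximizes $w\cdot s'$ over all of $P$, and $w$ is admissible. Finally, $r(H)=s(H)=s(H_0)=r(H_0)$. The right side of (5) is therefore $w\cdot(x-h\mathbf 1)-r(H)$. ∎

### B. Comparison under a Random Perturbation

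Fix an integer $\ell\ge\max\{2,\log N\}$, and set
$$a=200\ell^2,\qquad L=c_0\ell^5,$$
where the absolute constant $c_0$ is a sufficiently large multiple of 200. Let $Z$ have independent coordinates with density $e^{-|z|/L}/(2L)$.

Fix $y\in\mathbb R^E$ and an *arbitrary* basis $B$, and put $v=y-\mathbf 1_B+Z$. The density $\nu$ of $v$ satisfies $\nu(v')\le e^{\|v'-v\|_1/L}\nu(v)$. We will compare $\Gamma(v+\mathbf 1_B)$ with $v$.

Let $R(S)=r(S)-|S\cap B|\ge0$. This is the amount of service that $B$ withholds from $S$. It changes by at most one when an element is added or removed. For each *level* $g\in2a\mathbb Z$, define
$$U_g=\{v>g+2a\},\quad V_g=\{v\ge g-2a\},\quad W_g=V_g\setminus U_g,\quad R_g=R(U_g)+R(V_g).$$
For $Y\subseteq E$, define
$$J_g(Y)=\{j\in W_g\setminus B:\ j\notin\operatorname{cl}(U_g\setminus Y)\},$$
$$I_g(Y)=\{i\in W_g\cap B:\ i\in\operatorname{cl}((V_g\cup Y)\setminus i)\}.$$

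By (M2), passing to the dual matroid and replacing $(B,v,g)$ by $(E\setminus B,-v,-g)$ interchanges $I_g$ with $J_g$, and $R(U_g)$ with $R(V_g)$. We refer to this as *duality*.

**Definition 4.** The vector $v$ is *typical* if
$$|I_g(Y)|+|J_g(Y)|\le R_g/4+4\ell(|Y|+1)\quad\text{for all }g\text{ and }Y.$$
A level $g$ is *critical* for $v$ if $R_g<20\ell$ and both $I_g(\emptyset)$ and $J_g(\emptyset)$ are nonempty.

**Lemma 2.** The vector $v$ is typical with probability at least $1-7NLe^{-\ell}$.

*Proof.* Fix $g$ and $Y$. Reveal the coordinates in $B$, and then those in $E\setminus(B\cup Y)$ one at a time. Call one of the latter elements *live* if, when its turn comes, it is not spanned by the revealed part of $U_g\setminus Y$. Let $n_U$ and $n_W$ count the live elements that land in $U_g$ and $W_g$. Then
$$n_U=R(U_g\setminus Y)\le R(U_g)+|Y|,\qquad|J_g(Y)|\le n_W+|Y|.$$

The probability that an element lands in $W_g$ is at most $e^{4a/L}-1$ times the probability that it lands in $U_g$. For large $c_0$, we have $(e-1)(e^{4a/L}-1)\le1-e^{-1/4}$. The running value of $\exp(n_W-n_U/4)$ is then a supermartingale. By Markov's inequality, except with probability $e^{-\ell(|Y|+1)}$,
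$$|J_g(Y)|\le R(U_g)/4+2\ell(|Y|+1).$$
Duality gives the same bound for $I_g(Y)$, with $R(V_g)$ in place of $R(U_g)$. Summing over $Y$, the failure probability at level $g$ is at most $2e^{-\ell}(1+e^{-\ell})^N\le2e^{1-\ell}$.

Except with probability $Ne^{-\ell}$, we have $\|Z\|_\infty\le L\ell$. In that case $W_g$ is empty outside a deterministic set of at most $N(L\ell/a+3)\le NL$ levels. A union bound completes the proof. ∎

The next lemma shows that $\Gamma$ can lose only near critical levels. Elsewhere, it gains whenever $B$ serves a short queue in place of a long one. Define
$$\Lambda(h)=\hat G_h(v+\mathbf 1_B)-G_h(v),\qquad m(h)=\frac1a\max_{(i,j)\text{ exchange}}\big(\min\{a,\,v_j-h,\,h-v_i\}\big)^+,$$
with $m(h)=0$ if there is no exchange. Note that $0\le m(h)\le1$.

**Lemma 3.** Let $v$ be typical, and let $g$ be a level with $|h-g|\le a$. Then $\Lambda(h)\le4\ell$. If $g$ is not critical, then $\Lambda(h)\le-m(h)$.

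*Proof.* Let $w$ attain the maximum defining $\hat G_h(v+\mathbf 1_B)$, and put
$$\mu=G_h(v)-w\cdot(v-h\mathbf 1)=\sum_l\big[(1-w_l)(v_l-h)^++w_l(h-v_l)^+\big].$$
By (4),
$$\Lambda(h)=w(B)-r(H)-\mu=\beta-\int_0^1R(\{w>\sigma\})\,d\sigma-\mu.\tag{6}$$
Coordinates outside $W_g$ are at distance at least $a$ from $h$, so
$$\xi:=\sum_{l\in U_g}(1-w_l)+\sum_{l\notin V_g}w_l\le\mu/a.$$

We first bound $\beta$. For $0<\sigma\le1/2$, let
$$T_\sigma=\{\sigma\le w\le1-\sigma\},\qquad Y_\sigma=\{l\in U_g:w_l\le1-\sigma\}\cup\{l\notin V_g:w_l\ge\sigma\}.$$
For $l\in T_\sigma$, we have $U_g\setminus Y_\sigma\subseteq\{w>w_l\}$ and $\{w\ge w_l\}\subseteq V_g\cup Y_\sigma$. Hence (2) gives
$$T_\sigma\subseteq Y_\sigma\cup I_g(Y_\sigma)\cup J_g(Y_\sigma),\qquad|T_\sigma|\le R_g/4+4\ell+5\ell|Y_\sigma|.\tag{7}$$
Since $\int_0^{1/2}|Y_\sigma|\,d\sigma\le\xi$,
$$\beta\le\int_0^{1/2}|T_\sigma|\,d\sigma\le R_g/8+2\ell+5\ell\xi.$$

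Next we bound the integral in (6). Add the elements of $W_g$ to $U_g$ one at a time, in any order. The value of $R$ can fall only at elements of $I_g(\emptyset)$, and can rise only at elements of $J_g(\emptyset)$. For $U_g\subseteq S\subseteq V_g$, this gives
$$R(S)\ge R(U_g)-|I_g(\emptyset)|,\qquad R(S)\ge R(V_g)-|J_g(\emptyset)|.$$
Averaging and using typicality yields $R(S)\ge3R_g/8-2\ell$.

The number of insertions and deletions needed to bring $\{w>\sigma\}$ between $U_g$ and $V_g$ integrates to $\xi$. The integral in (6) is therefore at least $3R_g/8-2\ell-\xi$. Consequently,
$$\Lambda(h)\le4\ell-R_g/4-\mu/2.$$
This proves the first claim. It also gives $\Lambda(h)\le-1$ whenever $R_g\ge20\ell$ or $\mu\ge10\ell$.

It remains to treat a noncritical $g$ with $R_g<20\ell$ and $\mu<10\ell$. If $T\neq\emptyset$, take $\sigma=\min_{l\in T}\min\{w_l,1-w_l\}$. Then $T_\sigma=T$ and $|Y_\sigma|\le\xi/\sigma\le1/(20\ell\sigma)$. By (3) and (7),
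$$1/\sigma\le|T|\le9\ell+1/(4\sigma).$$
Thus $\sigma\ge1/(12\ell)$, and so $Y_\sigma=\emptyset$.

In all cases, then, $T\subseteq I_g(\emptyset)\cup J_g(\emptyset)$. One of these two sets is empty, so either $T\cap B=\emptyset$ or $T\subseteq B$. Put $S=H$ in the first case and $S=H\cup T$ in the second. Using (6) and $w(T)=|T|-r(H\cup T)+r(H)$, we obtain
$$\Lambda(h)=-R(S)-\mu\le0.$$

Finally, let $(i,j)$ be an exchange with $v_i<h<v_j$. If $w_j=1$ and $w_i=0$, the basis $B-i+j$ shows that $R(S)\ge1$. Otherwise, $1-w_j$ or $w_i$ is at least $1/(12\ell)\ge1/a$, and so $\mu\ge\min\{v_j-h,h-v_i\}/a$. Hence $\Lambda(h)\le-m(h)$. ∎

We now construct a coupling in which these gains pay for the losses at critical levels.

**Lemma 4.** For every $y\in\mathbb R^E$, every basis $B$ and every $f\in\mathcal G$ on $\mathbb R^E$,
$$Ef(\Gamma(y+Z))\le Ef(y-\mathbf 1_B+Z)+21NL^2e^{-\ell}.$$

*Proof.* We construct $v'$ with the same law as $v$ such that, for almost every typical $v$,
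$$\varphi_k(v+\mathbf 1_B)\le E[F_k(v')\mid v]\qquad\text{for all }k.\tag{8}$$

*Step 1: a pair for each critical level.* If $g$ is critical, there are $i\in I_g(\emptyset)$ and $j\in J_g(\emptyset)$ with the following property:

$(\ast)$ Either $(i,j)$ is an exchange, or there are exchanges $(i,j')$ and $(i',j)$ with $j'\in U_g$ and $i'\notin V_g$.

To see this, suppose that $I_g(\emptyset)\times J_g(\emptyset)$ contains no exchange, and take any pair $(i,j)$ in it. Since $i\in\operatorname{cl}(V_g\setminus i)$, some $j''\in V_g\setminus i$ lies outside $\operatorname{cl}(B\setminus i)$. Then $(i,j'')$ is an exchange, so $j''\notin J_g(\emptyset)$, and therefore $j''\in\operatorname{cl}(U_g)$. It follows that $U_g$ contains an element $j'$ outside $\operatorname{cl}(B\setminus i)$. Duality provides $i'$.

Select one such pair $(i,j)$ by a fixed rule that depends only on $(U_g,V_g)$.

*Step 2: outward and inward moves.* If $g$ is critical for $v$, with selected pair $(i,j)$, let $M_g^+(v,\cdot)$ be the law of $v+\tau(e_j-e_i)$, where $\tau$ is uniform on $[L,2L]$. Otherwise let $M_g^+(v,\cdot)=0$. These are the *outward* moves.

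The *inward* kernel $M_g^-$ is the time reversal of $M_g^+$. For each $(i,j)$ and $\tau\in[L,2L]$, it sends $v$ to $v^0=v-\tau(e_j-e_i)$ with weight
$$\frac{\nu(v^0)}{\nu(v)}\,\frac{d\tau}{L},$$
provided that $g$ is critical for $v^0$ with selected pair $(i,j)$. Put $M_g=M_g^++M_g^-$. By construction, the measure $\nu(v)\,dv\,M_g(v,dv')$ is symmetric in $(v,v')$.

Call $(g,i,j)$ *active* at $v$ if such an inward move exists. The allowed values of $\tau$ lie in an interval of length $4a$, so each active triple has weight at most $4ae^4/L$. For an active triple,
$$v_j-g,\ \ g-v_i\in[L-2a,\,2L+2a],\qquad|(v_i+v_j)/2-g|\le2a.$$
Passing from $v^0$ to $v$ adds $j$ to $U_g$ and removes $i$ from $V_g$. Hence, at $v$,
$$R(U_g),\,R(V_g)\le20\ell,\qquad j\notin\operatorname{cl}(U_g\setminus j),\qquad i\in\operatorname{cl}(V_g).$$

We claim that at most $1200\ell^2$ active triples have their level in any given interval of length $L/2$. Let $g^+$ and $g^-$ be the largest and smallest levels among those triples.

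* Each $j$ that occurs lies in $U_{g^+}\setminus B$ and is not spanned by the rest of $U_{g^+}$. There are at most $R(U_{g^+})\le20\ell$ such elements.
* Each $i$ that occurs lies in $B\setminus V_{g^-}$ and is spanned by $V_{g^-}$. There are at most $R(V_{g^-})\le20\ell$ such elements.
* Each pair $(i,j)$ allows at most three levels.

This proves the claim. In particular, $M_g(v,\cdot)$ has mass at most 2 when $c_0$ is large.

*Step 3: the coupling.* A *step at $g$* moves according to $(30\ell/a)M_g$ and stays put with the remaining probability. It preserves $\nu$. It changes only coordinates in $(g-3L,g+3L)$ and keeps them in that interval. It depends on each other coordinate only through whether that coordinate lies above or below the interval.

Choose uniformly one of the $3L/a$ residue classes of levels modulo $6L$. Perform the steps at all its levels, and call the result $v'$. The corresponding intervals are disjoint, and at most $N$ of them contain coordinates. Thus the steps act independently, $v'$ has density $\nu$, and $\|v'-v\|_\infty\le2L$. The changes in $F_k$ caused by different intervals add. Hence
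$$E[F_k(v')\mid v]-F_k(v)=\frac{10\ell}{L}\sum_g\int\big(F_k(u)-F_k(v)\big)\,M_g(v,du).\tag{9}$$

*Step 4: proof of (8).* Let $v$ be typical, with distinct coordinates. For $k<|E|$, put $h=(v_{(k)}+v_{(k+1)})/2$ and $S=\{v>h\}$. Choose a level $g_0$ with $|g_0-h|\le a$. By (1),
$$\varphi_k(v+\mathbf 1_B)\le F_k(v)+\Lambda(h).\tag{10}$$

Replacing $l\in S$ by the element of rank $k+1$ lowers $v(S)$ by at most $2|v_l-h|$. The same bound holds for replacing the element of rank $k$ by $l\notin S$.

An outward move spreads two coordinates apart while preserving their sum, so it never lowers $F_k$. Suppose that $g_0$ is critical, with selected pair $(i,j)$. Both coordinates are within $3a$ of $h$. At most one replacement then produces a $k$-set that contains $j$, excludes $i$, and has sum at least $F_k(v)-6a$. Each outward move at $g_0$ therefore raises $F_k$ by at least $L-6a\ge L/2$. These moves contribute at least $5\ell$ to (9).

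An inward move for $(g,i,j)$ can lower $F_k$ only if $v_i<h<v_j$, which forces $|g-h|<3L$. By Step 2, there are at most $14400\ell^2$ such triples. By keeping $S$, replacing $j$, or inserting $i$, we see that the loss is at most
$$2\min\{L,\,v_j-h,\,h-v_i\}\le2L\,m(h).$$
The last inequality follows from $(\ast)$. If $(i,j)$ is an exchange, use it in the definition of $m(h)$. Otherwise use $(i',j)$ when $h\ge g$, and $(i,j')$ when $h<g$.

The total inward loss in (9) is thus at most
$$\frac{10\ell}{L}\cdot14400\ell^2\cdot\frac{4ae^4}{L}\cdot2L\,m(h)\le m(h)$$
for large $c_0$. We conclude that
$$E[F_k(v')\mid v]\ge F_k(v)+5\ell\,\mathbf 1\{g_0\text{ is critical}\}-m(h).$$
Together with (10) and Lemma 3, this gives (8) for $k<|E|$.

For $k=|E|$, the moves preserve $F_k$. Take $h$ far below all coordinates. Then (10) still holds and $g_0$ is not critical, so (8) follows again.

*Step 5: expectations.* By (8), $\Gamma(v+\mathbf 1_B)$ is weakly majorized by the conditional mean of the sorted vector $v'$. For typical $v$, Jensen's inequality gives
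$$f(\Gamma(v+\mathbf 1_B))\le E[f(v')\mid v].$$
For every $v$, Lemma 1(a) gives $f(\Gamma(v+\mathbf 1_B))\le f(v)+1\le f(v')+3L$. Take expectations and apply Lemma 2. ∎

### C. Main Results

**Theorem 1.** There is an absolute constant $c$ with the following property. In every symmetric system, for every initial state, every MWM policy, every policy $\pi$, every $f\in\mathcal G$ and every $t\ge1$,
$$Ef(X^{\rm MWM}(t))\le Ef(X^\pi(t))+\Delta(t),\qquad\Delta(t):=c\log^6(2Nt).$$
In particular, the expected longest queue under MWM is within $\Delta(t)$ of its minimum over all policies. The expected total occupancy is within $N\Delta(t)$ of its minimum.

*Proof.* Fix $t$ and set $\ell=\lceil2\log(2Nt)\rceil$. Consider an auxiliary system with real states, driven by the same arrivals and connectivities. In slot $u$, it applies the map $\Gamma$ of the current matroid to the coordinates in $Q(u)$, and places the outputs on $Q(u)$ in uniformly random order. This step is skipped if $Q(u)=\emptyset$. It then takes positive parts and adds $A(u)$.

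Let $\Phi_u(x)$ be its expected cost at time $t$, given $\mathcal H_u$, when it enters slot $u$ in state $x$. Let $\Psi_u(x)$ be the same quantity when $x$ is the state just after the $\Gamma$ step. Put $\Phi_{t+1}=f$.

The auxiliary dynamics commute with relabeling the queues. By Definition 1, $\Psi_u$ is therefore symmetric in the coordinates of $Q=Q(u)$. Thus
$$\Psi_u(x)=E[\Phi_{u+1}(x^++A(u))\mid\mathcal H_u],\qquad\Phi_u(x)=\Psi_u(\Gamma(x_Q),x_{Q^c}).$$

By Lemma 1(a), for $0\le\theta\le1$,
$$\Gamma(\theta x+(1-\theta)x')\prec_w\theta\Gamma(x)+(1-\theta)\Gamma(x').$$
Also, $x\le x'$ implies $\Gamma(x)\prec_w\Gamma(x')$, and $\Gamma$ commutes with constant shifts. Backward induction now shows that $\Psi_u$ and $\Phi_u$ are convex, nondecreasing and 1-Lipschitz for $\|\cdot\|_\infty$.

Put $\Phi^{(t)}(x)=E\Phi_1(x)$. We prove that, for every initial state $x\in\mathbb Z_+^N$,
$$E_xf(X^{\rm MWM}(t))\le\Phi^{(t)}(x)\le E_xf(X^\pi(t))+\Delta(t).\tag{11}$$

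For the first inequality, let $B$ be the basis chosen by MWM in slot $u$. Lemma 1(b) gives
$$E\Phi_{u+1}(X^{\rm MWM}(u))=E\Psi_u(X^{\rm MWM}(u-1)-\mathbf 1_B)\le E\Phi_u(X^{\rm MWM}(u-1)).$$
Iterating over $u$ proves the inequality.

For the second, let $Z\in\mathbb R^N$ be the Laplace vector of Section IV-B, independent of everything else, and put $Z'=Z+L\ell\mathbf 1$. Let $B$ be a basis containing the set served by $\pi$ in slot $u$, chosen by a fixed rule. Condition on $\mathcal H_u$, the seed and the coordinates of $Z$ outside $Q(u)$. Lemma 4 then yields
$$E\Phi_u(X^\pi(u-1)+Z')\le E\Psi_u(X^\pi(u-1)-\mathbf 1_B+Z')+21NL^2e^{-\ell}.$$
Moreover,
$$(X^\pi(u-1)-\mathbf 1_B+Z')^++A(u)\le X^\pi(u)+Z'+(-Z')^+,$$
and $E\|(-Z')^+\|_\infty\le NLe^{-\ell}$. Hence
$$E\Phi_u(X^\pi(u-1)+Z')\le E\Phi_{u+1}(X^\pi(u)+Z')+22NL^2e^{-\ell}.$$

Jensen's inequality and monotonicity give $\Phi^{(t)}(x)\le E\Phi_1(x+Z')$. Also, $E\|Z'\|_\infty\le L\ell+L(1+\log N)\le3L\ell$. Iterating over $u$, we obtain
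$$\Phi^{(t)}(x)\le E_xf(X^\pi(t))+3L\ell+22NtL^2e^{-\ell}.$$
Here $3L\ell=3c_0\ell^6$. The last term is bounded by an absolute constant, because $Nt\le e^{\ell/2}$. This proves (11). ∎

Convexity of $\Phi^{(t)}$ also allows us to pass to an infinite horizon.

**Theorem 2.** Consider a system of type (E1) whose laws do not depend on time. Let $\lambda=EA_1(1)$ and $\alpha=EA_1(1)^3<\infty$. Let $\bar r$ be the expected size of a maximum matching of connected pairs, and suppose that $\epsilon=\bar r/N-\lambda>0$. There is an absolute constant $c'$ such that, for every MWM policy, every policy $\pi$ and every $f\in\mathcal G$,
$$\limsup_{t\to\infty}\frac1t\sum_{u<t}Ef(X^{\rm MWM}(u))\le\liminf_{t\to\infty}Ef(X^\pi(t))+c'\log^6\frac{2N(1+\alpha)}{\epsilon}.$$

*Proof.* Write $X=X^{\rm MWM}$, and let $\|\cdot\|$ be the Euclidean norm. We may assume $f(0)=0$, so that $0\le f(x)\le\|x\|$ on $\mathbb Z_+^N$. Let $f^*$ denote the liminf in the statement.

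The expected maximum matching weight is a symmetric convex function of the state $x$. It is therefore at least its value at the constant vector with the same sum, namely $(\bar r/N)\sum_nx_n$. Hence the one-slot increment $d$ from state $x$ satisfies
$$x\cdot Ed\le-\epsilon\|x\|,\qquad E\|d\|^3\le b^3,\qquad b:=\sqrt N(1+\alpha^{1/3}).$$
The Hessian of $\|\cdot\|^3$ at $x$ has norm $6\|x\|$. Since $\epsilon\le1\le b$, Taylor's theorem gives
$$E\|x+d\|^3-\|x\|^3\le-3\epsilon\|x\|^2+3b^2\|x\|+3b^3\le-\epsilon\|x\|^2+5b^4/\epsilon.$$
Put $q=\lceil3b^2/\epsilon\rceil$. Summing over slots,
$$\frac1t\sum_{u<t}E_x\|X(u)\|^2\le q^2+\frac{\|x\|^3}{\epsilon t}.\tag{12}$$

Let $t_0=\lceil q^4/\epsilon\rceil$ and $\bar\Phi=t_0^{-1}\sum_{t<t_0}\Phi^{(t)}$, where $\Phi^{(0)}=f$. Apply (11) from time $u$ onward, conditionally on the past. Since $\Phi^{(t)}$ is nondecreasing,
$$\Phi^{(t)}(0)\le Ef(X^\pi(u+t))+\Delta(t_0)\qquad(t<t_0)$$
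for every $u$. Thus $\bar\Phi(0)\le f^*+\Delta(t_0)$.

For $x\in\mathbb Z_+^N$, the second inequality of (11), applied to MWM and combined with (12), gives
$$\bar\Phi(qx)\le\Delta(t_0)+q+q^{-1/2}\|x\|^{3/2}.$$
By convexity,
$$\bar\Phi(x)\le(1-1/q)\bar\Phi(0)+\bar\Phi(qx)/q\le f^*+\Delta(t_0)+1+(\|x\|/q)^{3/2}.$$

The first inequality of (11) gives $t_0^{-1}\sum_{t<t_0}Ef(X(u+t))\le E\bar\Phi(X(u))$. Average this over $u$. By (12) and Jensen's inequality, the upper long-run average of $E(\|X(u)\|/q)^{3/2}$ is at most 1. The limsup in the statement is therefore at most $f^*+\Delta(t_0)+2$. Finally, $t_0$ is bounded by a fixed polynomial in $N$, $1+\alpha$ and $1/\epsilon$. ∎

Take $f$ to be the mean queue length. By Little's law, the mean packet delay of MWM then exceeds the optimum by at most $c'\lambda^{-1}\log^6(2N(1+\alpha)/\epsilon)$ slots.

## V. Conclusions

For general symmetric batch arrivals, MWM need not minimize the expected occupancy at a given time. Its excess cost is nevertheless only polylogarithmic per queue, uniformly over the number of servers and the arrival and link distributions. The proof uses only the matroid structure of the feasible service sets.

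The constants are large, and we have not optimized the exponent 6. For a fixed system with bounded arrivals, [8] has a better dependence on $\epsilon$, whereas Theorem 2 is uniform over systems and holds at every load below capacity. We do not know whether the dependence on $t$ in Theorem 1 can be removed, or whether the long-run gap in Theorem 2 can be strictly positive.
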